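\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Short Proof of the Symmetric Jacobian Criterion\\
for Dynamic Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Guo and Zhang proved that a dynamic game with convex policy classes is a
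potential game if the second-order linear derivatives of its value functions
are symmetric and satisfy a continuity condition and a boundedness condition.
They also expressed the potential function as a line integral. We give a short
and self-contained proof of this theorem. Every policy is compared with one
reference policy, and both conclusions then follow from exchanging the order
of integration on a single triangle. The proof keeps the continuity condition
and does not use the boundedness condition, which can therefore be removed
from the theorem.

\section{Introduction}

Potential games, introduced in \cite{ms}, are $N$-player games in which one
function records the change in every player's cost under her own deviations.
Any minimizer of this function is a Nash equilibrium. It is therefore useful
to have a test for the existence of a potential function, along with a formula
for it.

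For static games with twice continuously differentiable costs on intervals,
\cite[Theorem 4.5]{ms} provides both: the test is the symmetry of the mixed
derivatives, and the formula is a line integral. The test is rederived in
\cite{hr} from a decomposition of the payoffs, and is obtained in \cite{and}
for finite-dimensional convex action sets by invoking the Poincar\'e lemma.

In a dynamic game, players choose policies, and the policy classes are
typically infinite-dimensional sets without a preferred topology. Guo and
Zhang \cite{gz} introduced linear derivatives for this setting. Their main
theorem \cite[Theorem 4.3]{gz} extends the test, as a sufficient condition,
and the formula to arbitrary convex policy classes. It is the basis of their
probabilistic and PDE criteria for continuous-time games. Besides symmetry,
the theorem asks that the second-order derivatives be continuous on certain
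cubes of policy profiles and bounded on certain triangles. Both regularity
conditions are retained in the extension to $\alpha$-potential games; see
\cite[Theorem 2.4]{glz} and \cite[Theorem 2.1]{hs}.

\paragraph{Our work.}
This paper revisits the main theorem of \cite{gz}.
\begin{itemize}
\item We prove that on convex policy classes, the continuity and symmetry
conditions of \cite{gz} already make the line integral a potential function
(Theorem \ref{thm:main}). This contains \cite[Theorem 4.3]{gz}, for both
closed-loop and Markov potential games. The tools are the mean value theorem,
the fundamental theorem of calculus, and Fubini's theorem for a continuous
function on a triangle.
\item We show that the boundedness condition does not follow from the other
hypotheses (Example \ref{ex:unbounded}), so that removing it enlarges the
scope of the theorem.
\end{itemize}

\paragraph{Our approach.}
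The candidate potential $\Phi(\phi)$ is an integral along the segment from a
reference profile $z$ to the profile $\phi$. The proof in \cite{gz}
differentiates $\Phi$ along an arbitrary deviation of player $i$. This
requires uniform bounds on two families of integrands, a passage to the limit
by dominated convergence, an integration by parts, and a further integration
to return from derivatives to increments.

We never differentiate $\Phi$. It suffices to check the one deviation from
$\phi_i$ to $z_i$, because any other deviation is a difference of two such.
The three profiles involved, $z$, $(z_i,\phi_{-i})$ and $\phi$, span a right
triangle: player $i$ moves along one leg, and all her opponents move together
along the other. This triangle lies in a cube on which the derivatives are
continuous, so no estimate is needed. The increment of $V_i-\Phi$, where $V_i$
is player $i$'s value function, is the difference of the two iterated
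integrals of one function over the triangle, and hence is zero. The existence
of a potential and its formula are thus obtained together, without appeal to
the Poincar\'e lemma or to the four-cycle criterion \cite[Theorem 2.8]{ms}.

The ingredients have precedents. That $\Phi$ is a potential exactly when each
$V_i-\Phi$ is independent of $\phi_i$ is well known; see \cite{ui,hr} and
\cite[Theorem 2.2]{gz}. Paths from a fixed profile are used to construct
potentials in \cite{ms,and}. The exchange of integrals is the textbook proof
of Green's formula on a triangle, and triangles are the classical device for
finding primitives on convex sets (see, e.g., \cite[Chapter 10]{rudin}). Our
contribution is the choice of the triangle and the resulting simplification.

\paragraph{Notation.}
Let $I_N=\{1,\dots,N\}$. For $x\in\sR^N$ and a tuple $d=(d_j)_{j\in I_N}$ of
vectors, we write $x\cdot d=(x_jd_j)_{j\in I_N}$. For a function on $[0,1]^N$,
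$\partial_k$ is the $k$-th partial derivative, taken one-sided when
$x_k\in\{0,1\}$. The theorem is proved in Section \ref{sec:proof}, and the one
lemma it uses is proved in Appendix \ref{sec:lemma}.

\section{Dynamic Game and Its Potential Function}

We work in the setting of \cite{gz}. A game
$\cG=(I_N,\cS,(A_i)_{i\in I_N},\pi^{(N)},(V_i)_{i\in I_N})$ has a state space
$\cS$ and, for each player $i$, an action set $A_i$ in a real vector space and
a nonempty class $\pi_i$ of policies $\phi_i:\cS\to A_i$. Policy profiles are
the elements of $\pi^{(N)}=\prod_{i\in I_N}\pi_i$, and are written
$\phi=(\phi_i,\phi_{-i})$ to single out player $i$. The real number
$V_i^{s}(\phi)$ is her cost under $\phi$ from the initial state $s$. No
topology or measurability on $\cS$ or $A_i$ will be used.

\begin{Definition}[Dynamic potential game]
The game $\cG$ with initial state $s_0$ is a closed-loop potential game
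(CLPG), with potential function $\Phi^{s_0}:\pi^{(N)}\to\sR$, if
\begin{equation}\label{eq:potential}
\Phi^{s_0}(\phi_i',\phi_{-i})-\Phi^{s_0}(\phi)
=V_i^{s_0}(\phi_i',\phi_{-i})-V_i^{s_0}(\phi)
\quad\forall i\in I_N,\ \phi\in\pi^{(N)},\ \phi_i'\in\pi_i.
\end{equation}
It is a Markov potential game (MPG), with potential function
$(s,\phi)\mapsto\Phi^s(\phi)$, if \eqref{eq:potential} holds for every
$s_0\in\cS$.
\end{Definition}

\section{Symmetric Jacobian Criterion for Potential Game}

We first recall the derivatives introduced in \cite[Definition 4.1]{gz},
keeping only the part of the definition that we need.

\begin{Definition}\label{def:derivative}
Let $\pi^{(N)}$ be convex and $f:\pi^{(N)}\to\sR$. A linear derivative of $f$
with respect to $\pi_i$ is a map
$\frac{\delta f}{\delta\phi_i}:\pi^{(N)}\times\spn(\pi_i)\to\sR$, linear in
its second argument, such that
\begin{equation}\label{eq:derivative}
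\frac{\delta f}{\delta\phi_i}(\phi;\phi_i'-\phi_i)
=\lim_{t\downarrow0}
\frac{f(\phi_i+t(\phi_i'-\phi_i),\phi_{-i})-f(\phi)}{t}
\quad\forall\phi\in\pi^{(N)},\ \phi_i'\in\pi_i.
\end{equation}
A second-order linear derivative is a map
$\frac{\delta^2f}{\delta\phi_i\delta\phi_j}:
\pi^{(N)}\times\spn(\pi_i)\times\spn(\pi_j)\to\sR$,
bilinear in its last two arguments, such that for each $\xi\in\spn(\pi_i)$,
$\frac{\delta^2f}{\delta\phi_i\delta\phi_j}(\cdot\,;\xi,\cdot)$ is a linear
derivative of $\frac{\delta f}{\delta\phi_i}(\cdot\,;\xi)$ with respect to
$\pi_j$.
\end{Definition}

The next lemma translates these notions into ordinary calculus on the cube
spanned by two profiles. Its first item is \cite[Lemma 4.1]{gz}, which we
reprove by the same idea.

\begin{Lemma}\label{lem:cube}
Let $\pi^{(N)}$ be convex, $f:\pi^{(N)}\to\sR$ and $z,\phi\in\pi^{(N)}$.
Define $p:[0,1]^N\to\pi^{(N)}$ by $p(x)=z+x\cdot(\phi-z)$.
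\begin{enumerate}[(1)]
\item\label{item:partial}
If $f$ has a linear derivative with respect to $\pi_k$, then
$\partial_k(f\circ p)(x)=\frac{\delta f}{\delta\phi_k}(p(x);\phi_k-z_k)$ for
all $x\in[0,1]^N$.
\item\label{item:continuous}
If $[0,1]^N\ni\eps\mapsto f(\psi+\eps\cdot(\psi'-\psi))$ is continuous at $0$
for all $\psi,\psi'\in\pi^{(N)}$, then $f\circ p$ is continuous on $[0,1]^N$.
\end{enumerate}
\end{Lemma}

We can now state the criterion.

\begin{Theorem}\label{thm:main}
Let $\cG$ be a game with $\pi^{(N)}$ convex, and let $s_0\in\cS$. Assume that
for all $i,j\in I_N$ the derivatives $\frac{\delta V_i^{s_0}}{\delta\phi_i}$
and $\frac{\delta^2V_i^{s_0}}{\delta\phi_i\delta\phi_j}$ exist, and that for
all $\psi,\psi'\in\pi^{(N)}$, $\xi\in\pi_i$ and $\eta\in\pi_j$:
\begin{enumerate}[(1)]
\item\label{cond:continuity} (Continuity.)
The map $[0,1]^N\ni\eps\mapsto
\frac{\delta^2V_i^{s_0}}{\delta\phi_i\delta\phi_j}
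(\psi+\eps\cdot(\psi'-\psi);\xi,\eta)$ is continuous at $0$.
\item\label{cond:symmetry} (Symmetric Jacobian.)
If $i\ne j$, then
$\frac{\delta^2V_i^{s_0}}{\delta\phi_i\delta\phi_j}(\psi;\xi,\eta)
=\frac{\delta^2V_j^{s_0}}{\delta\phi_j\delta\phi_i}(\psi;\eta,\xi)$.
\end{enumerate}
Then $\cG$ with initial state $s_0$ is a CLPG, and each $z\in\pi^{(N)}$ yields
a potential function
\begin{equation}\label{eq:Phi}
\Phi^{s_0}(\phi)=\int_0^1\sum_{j=1}^N
\frac{\delta V_j^{s_0}}{\delta\phi_j}\big(z+r(\phi-z);\phi_j-z_j\big)\dd r.
\end{equation}
If the assumptions hold at every $s_0\in\cS$, then $\cG$ is an MPG with
potential function $(s,\phi)\mapsto\Phi^s(\phi)$.
\end{Theorem}

\begin{Remark}[Comparison with \cite{gz}]
The conclusion is that of \cite[Theorem 4.3]{gz}, and the hypotheses are a
subset of those made there. That theorem also assumes the existence of
$\frac{\delta V_i^{s_0}}{\delta\phi_j}$ and
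$\frac{\delta^2V_i^{s_0}}{\delta\phi_j\delta\phi_i}$ for $j\ne i$, the
symmetry for $i=j$, and the boundedness condition
\begin{equation}\label{eq:bounded}
\sup_{r,t\in[0,1]}\left|
\frac{\delta^2V_i^{s_0}}{\delta\phi_i\delta\phi_j}
\big(z+r(\phi^t-z);\xi,\eta\big)\right|<\infty,
\qquad \phi^t\coloneqq(\phi_i+t(\tilde\phi_i-\phi_i),\phi_{-i}),
\end{equation}
for all $i,j\in I_N$, $z,\phi\in\pi^{(N)}$, $\tilde\phi_i,\xi\in\pi_i$ and
$\eta\in\pi_j$. In \eqref{eq:bounded}, player $i$'s policy ranges over a set
that is in general two-dimensional, whereas Condition \ref{cond:continuity}
moves each player along a segment only. The following example exploits this
difference.
\end{Remark}

\begin{Example}[Unbounded second-order derivatives]\label{ex:unbounded}
Take two players and one state, with $\pi_1=\sR^2$ and $\pi_2=\sR$. Let
$\chi\in C^\infty(\sR)$ be supported in $[1/2,2]$ with $\chi'(1)=1$. Set
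$b(y)=\chi(y_2/y_1^2)$ if $y_1\neq0$ and $b(y)=0$ if $y_1=0$, and let
\[
V_1(\phi)=V_2(\phi)=b(\phi_1)\,\phi_2 .
\]
The function $b$ is smooth on $\sR^2\setminus\{0\}$ and vanishes outside the
closed set $K=\{y_1^2/2\le y_2\le2y_1^2\}$. On every line through the origin,
the points other than $0$ that are close enough to $0$ lie outside $K$. With
the convention $\nabla b(0)=0$ and $\nabla^2b(0)=0$, the functions $b$,
$\nabla b$ and $\nabla^2b$ therefore vanish near $0$ on each such line. Hence
the usual formulas give all first- and second-order linear derivatives, and
Condition \ref{cond:continuity} holds. The symmetry holds as well, including
for $i=j$, the mixed derivatives being $(\nabla b(\phi_1)^\top\xi)\,\eta$.
However, $\partial_2b(r,r^2)=r^{-2}$ for $r>0$. Letting $t=r\downarrow0$ shows
that \eqref{eq:bounded} fails for $(i,j)=(1,2)$, $z=0$, $\phi_1=(1,0)$,
$\tilde\phi_1=(1,1)$, $\xi=(0,1)$ and $\eta=1$.
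\end{Example}

\section{Proof of Main Result}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The Markov statement is the closed-loop statement at every initial state, so
we fix $s_0$ and omit it. Let $z,\phi\in\pi^{(N)}$ and $d=\phi-z$. For
$x\in[0,1]^N$, put $p(x)=z+x\cdot d$ and
\[
g_j(x)=\frac{\delta V_j}{\delta\phi_j}(p(x);d_j),\qquad
h_{jk}(x)=\frac{\delta^2V_j}{\delta\phi_j\delta\phi_k}(p(x);d_j,d_k).
\]
By bilinearity, Conditions \ref{cond:continuity} and \ref{cond:symmetry} also
hold in the directions $d_j,d_k$. Thus $h_{jk}=h_{kj}$, and Lemma
\ref{lem:cube} shows that $\partial_j(V_j\circ p)=g_j$, that
$\partial_kg_j=h_{jk}$, and that $h_{jk}$ is continuous. Changing one
coordinate at a time and using the mean value theorem gives
$g_j(y)-g_j(x)=\sum_kh_{jk}(x)(y_k-x_k)+o(|y-x|)$ as $y\to x$. So $g_j$ is
$C^1$ on the cube, and in particular the integral \eqref{eq:Phi} exists.

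Fix $i\in I_N$. Let $x(u,v)\in[0,1]^N$ have $i$-th coordinate $u$ and all
other coordinates $v$, and set
\[
P(u,v)=g_i(x(u,v)),\qquad Q(u,v)=\sum_{j\ne i}g_j(x(u,v)).
\]
By the chain rule and the symmetry,
\begin{equation}\label{eq:closed}
\partial_vP(u,v)=\sum_{j\ne i}h_{ij}(x(u,v))
=\sum_{j\ne i}h_{ji}(x(u,v))=\partial_uQ(u,v),
\end{equation}
and this function is continuous. The fundamental theorem of calculus and the
definition \eqref{eq:Phi} give
\begin{gather*}
V_i(\phi)-V_i(z_i,\phi_{-i})=\int_0^1P(u,1)\dd u,\\
\Phi(\phi)=\int_0^1\big(P(r,r)+Q(r,r)\big)\dd r,\qquad
\Phi(z_i,\phi_{-i})=\int_0^1Q(0,v)\dd v,
\end{gather*}
where the term $j=i$ is absent from the last integral because its direction is
$z_i-z_i=0$. Therefore
\begin{equation}\label{eq:triangle}
\begin{aligned}
&(V_i-\Phi)(\phi)-(V_i-\Phi)(z_i,\phi_{-i})\\
&\qquad=\int_0^1\big(P(u,1)-P(u,u)\big)\dd u
       -\int_0^1\big(Q(v,v)-Q(0,v)\big)\dd v\\
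&\qquad=\int_0^1\!\!\int_u^1\partial_vP(u,v)\dd v\dd u
       -\int_0^1\!\!\int_0^v\partial_uQ(u,v)\dd u\dd v .
\end{aligned}
\end{equation}
By \eqref{eq:closed} and Fubini's theorem, both terms equal the integral of
the same continuous function over the triangle $\{0\le u\le v\le1\}$, so they
cancel. As $\phi$ was arbitrary, $V_i-\Phi$ does not depend on $\phi_i$, which
is \eqref{eq:potential}.
\end{proof}

\begin{Remark}[Asymmetric Jacobian]
The derivation of \eqref{eq:triangle} does not use Condition
\ref{cond:symmetry}. Under the remaining assumptions of Theorem
\ref{thm:main}, it gives the exact error formula
\[
(V_i-\Phi)(\phi)-(V_i-\Phi)(z_i,\phi_{-i})
=\iint_{0\le u\le v\le1}\sum_{j\ne i}(h_{ij}-h_{ji})(x(u,v))\dd u\dd v .
\]
The idea of measuring the failure of \eqref{eq:potential} by the asymmetry of
the second-order linear derivatives is due to \cite{glz}. We do not claim to
improve the constants in the resulting bounds, for which see
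\cite[Theorem 2.1]{hs}.
\end{Remark}

\appendix

\section{Proof of Technical Lemma}\label{sec:lemma}

\begin{proof}[Proof of Lemma \ref{lem:cube}]
Fix $x\in[0,1]^N$.

For Item \ref{item:partial}, let $e_k$ be the $k$-th unit vector and take
$c\ne0$ with $x+ce_k\in[0,1]^N$. The profiles $p(x+ce_k)$ and $p(x)$ differ
only in the $k$-th policy, by $c(\phi_k-z_k)$. Hence \eqref{eq:derivative} and
linearity give
\[
\lim_{t\downarrow0}\frac{f(p(x+tce_k))-f(p(x))}{tc}
=\frac{\delta f}{\delta\phi_k}(p(x);\phi_k-z_k).
\]
Taking $c>0$ gives the right derivative when $x_k<1$, and taking $c<0$ gives
the left derivative when $x_k>0$.

For Item \ref{item:continuous}, given $x'\in[0,1]^N$, let $y\in\{0,1\}^N$ be
the vertex with $y_k=1$ exactly when $x_k'>x_k$. Set
$\eps_k=(x_k'-x_k)/(y_k-x_k)\in[0,1]$, with $0/0\coloneqq0$. Then
\[
p(x')=p(x)+\eps\cdot\big(p(y)-p(x)\big).
\]
Each nonzero denominator is $1-x_k$ or $-x_k$, so $\eps\to0$ as $x'\to x$.
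Applying the hypothesis to the finitely many pairs $(p(x),p(y))$,
$y\in\{0,1\}^N$, yields $f(p(x'))\to f(p(x))$.
\end{proof}

\end{document}
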